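\documentclass[10pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=2.6cm]{geometry}
\usepackage{hyperref}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\ip}[2]{\left\langle#1,#2\right\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}

\title[Null-controllability by one density control: a short proof]
{A short proof of the null-controllability of the 1d linearized compressible
Navier--Stokes system by one boundary control on the density}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In this article, we consider the linearized compressible Navier--Stokes system
on $(0,1)$ with all coefficients equal to one. The velocity vanishes at both
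ends, and the only control is the density at the inflow end. Bhandari,
Chowdhury, Dutta and Kumbhakar proved by spectral methods that this system is
null-controllable in every time $T>1$. We give a short, self-contained proof,
valid for all initial states in $L^2(0,1)\times L^2(0,1)$. A change of unknowns
turns the adjoint system into a heat equation and a transport equation. When we
add one weighted energy estimate for each equation, the unobserved boundary
terms cancel and only a compact remainder is left. An elementary computation
with a cubic polynomial allows us to remove it. The proof uses no eigenvalue
asymptotics, Riesz bases, moment problems or Ingham-type inequalities.
\end{abstract}

\keywords{Linearized compressible Navier--Stokes system, boundary
null-controllability, Carleman estimate, compactness--uniqueness}
\subjclass[2010]{76N25, 93B05, 93B07, 93C20}

\maketitle
\tableofcontents

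\section{Introduction and main results}

\subsection{The system under study}
A viscous isentropic gas in one space dimension obeys
\[
\rho_t+(\rho u)_x=0,\qquad \rho(u_t+uu_x)+(a\rho^\gamma)_x-\nu u_{xx}=0 .
\]
Linearizing at a constant state with positive density and velocity, and then
rescaling, leaves a single coupling constant. As in \cite{BCDK}, we take this
constant and the length of the interval equal to $1$. The control problem is
\begin{equation}\label{main}
\begin{dcases}
\rho_t+\rho_x+u_x=0 &\text{in }(0,T)\times(0,1),\\
u_t-u_{xx}+u_x+\rho_x=0 &\text{in }(0,T)\times(0,1),\\
\rho(t,0)=h(t),\quad u(t,0)=u(t,1)=0 &\text{for }t\in(0,T),\\
\rho(0,x)=\rho_0(x),\quad u(0,x)=u_0(x) &\text{for }x\in(0,1),
\end{dcases}
\end{equation}
where $h$ is the control.

\subsection{Functional spaces and notations}
We put $H=L^2(0,1)\times L^2(0,1)$ and write $\norm{\cdot}$ for the norm of
$L^2(0,1)$ or of $H$. Functions are real-valued, except for eigenfunctions.
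Complex initial data are handled by separating real and imaginary parts. The
letter $C$ stands for constants that do not depend on the solution.

\subsection{Main results}

\begin{theorem}[Dirichlet control on density]\label{thm}
Let $T>1$. For every $(\rho_0,u_0)\in L^2(0,1)\times L^2(0,1)$ there is
$h\in L^2(0,T)$ such that the solution of \eqref{main} satisfies
$\rho(T)=u(T)=0$. Moreover $\norm{h}_{L^2(0,T)}\le C\norm{(\rho_0,u_0)}$, where
$C$ depends only on $T$.
\end{theorem}

This contains the main theorem of Bhandari, Chowdhury, Dutta and Kumbhakar
\cite[Theorem~1.3]{BCDK}, in which $\rho_0$ belongs to the periodic Sobolev
space $H^s_{per}(0,1)$ with $s>1/2$. The same proof gives
\cite[Corollary~1.4]{BCDK}.

\begin{corollary}\label{cor}
Let $T>1$ and $(\rho_0,u_0)\in H$. The states $(\rho(T),u(T))$ reached by
\eqref{main} with $h\in L^2(0,T)$ are dense in $H$.
\end{corollary}

\subsection{Literature on related controllability results}
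The proof in \cite{BCDK} passes through the auxiliary boundary condition
$\rho(t,0)=\rho(t,1)+p(t)$. It computes asymptotic expansions for two branches
of eigenvalues and eigenfunctions, obtains a Riesz basis from a theorem of Guo
\cite{Guo}, and bounds the observations of the eigenfunctions from below. It
then solves a parabolic--hyperbolic moment problem by a theorem of Hansen
\cite{Hansen}. According to the introduction of \cite{Kumbhakar}, a later
version of that work reaches the space $L^2\times L^2$, by means of an
Ingham-type inequality and the moment method. We therefore claim no novelty for
the statement of Theorem~\ref{thm}, only for its proof.

Spectral methods are also used for periodic problems, with interior controls in
\cite{CMRR,BKL,KL} and with boundary controls in \cite{CM,Kumbhakar}.

Ervedoza, Glass, Guerrero and Puel \cite{EGGP} used Carleman estimates to
control the nonlinear system locally, acting on both the density and the
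velocity at the boundary. See \cite{EGG} for dimensions two and three. The idea
of using one Carleman weight for a parabolic and a hyperbolic equation is found
in Albano and Tataru \cite{AT}, and in forms closer to ours in \cite{CRZ,EGG}.

The compactness--uniqueness method is classical for exact controllability
\cite{BLR,Rosier,DO}. Abstract versions for null-controllability are due to Hu
and Olive \cite{HO}, Koenig and Lissy \cite{KL}, and Olive \cite{Olive}.

\subsection{Our approach and contribution}
We rewrite the adjoint system as a heat equation for a function $w$ with
Dirichlet conditions and a transport equation for a function $z$. If $y$ denotes
the observation, the two are linked at the boundary by
\[
z(t,1)=-w_x(t,1),\qquad z(t,0)=y(t)-w_x(t,0).
\]
Neither heat flux is observed. However, the Carleman estimate for $w$ that costs
the flux at $x=1$ also gains the flux at $x=0$. The weighted estimate for $z$
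does the opposite, because $z$ carries the flux from $x=1$ to $x=0$. In the sum
of the two estimates both fluxes cancel. This cancellation is the main point of
the paper.

The weight has to increase along the characteristics, so it cannot vanish at
$t=T$, and a remainder appears at that time. For $T>1$ this remainder is a
compact function of the state at time $T-1$. It then suffices to check that no
eigenfunction has zero observation.

The unknown $z$ is a time primitive of an effective velocity of the kind used in
\cite{EGGP}. The computation for the heat equation is a simple case of the
method of Fursikov and Imanuvilov \cite{FI}. All steps are proved below from
textbook functional analysis, and no controllability or observability theorem is
quoted.

\subsection{Paper organization}
\begin{itemize}
\item[--] Section~\ref{sec-wp} defines the solutions. The routine proofs are in
Appendix~\ref{app}.
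\item[--] Section~\ref{sec-adj} introduces $w$ and $z$ and states the main
estimate, which is proved in Section~\ref{sec-carleman}.
\item[--] Section~\ref{sec-obs} shows that every eigenfunction is observed.
\item[--] Section~\ref{sec-null} proves Theorem~\ref{thm} and
Corollary~\ref{cor}. Section~\ref{sec-rem} contains two remarks.
\end{itemize}

\section{Well-posedness of the system}\label{sec-wp}

After reversing time, the adjoint system of \eqref{main} is
\begin{equation}\label{adj}
\begin{dcases}
\sigma_t=\sigma_x+v_x &\text{in }(0,\infty)\times(0,1),\\
v_t=v_{xx}+v_x+\sigma_x &\text{in }(0,\infty)\times(0,1),\\
\sigma(t,1)=0,\quad v(t,0)=v(t,1)=0 &\text{for }t>0 .
\end{dcases}
\end{equation}
We write it as $V'=A^*V$, $V(0)=V_0$, where $V=(\sigma,v)$ and
\[
A^*(\xi,\eta)=(\xi'+\eta',\ \eta''+\eta'+\xi'),\qquad
D(A^*)=\big\{(\xi,\eta)\in H^1\times(H^2\cap H^1_0):\ \xi(1)=0\big\}.
\]
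The \emph{observation} of a solution is $y(t)=\sigma(t,0)$.

\begin{lemma}\label{lem-wp}
The operator $A^*$ is injective and generates a strongly continuous semigroup of
contractions $S(t)$ on $H$. If $V_0\in D(A^*)$, then $V(t)=S(t)V_0$ belongs to
$\mathcal C^1([0,\infty);H)\cap\mathcal C([0,\infty);H^1\times H^2)$, and
$\norm{y}_{L^2(0,\infty)}\le\norm{V_0}$.
\end{lemma}

By density, $V_0\mapsto y$ extends to a bounded operator from $H$ to
$L^2(0,\infty)$. The solution starting from $V(\varepsilon)$ has observation
$y(\cdot+\varepsilon)$.

\begin{definition}\label{def}
Let $U_0=(\rho_0,u_0)\in H$ and $h\in L^2(0,T)$. The solution $U=(\rho,u)$ of
\eqref{main} in the sense of transposition is given, for $0\le t\le T$, by
\begin{equation}\label{transp}
\ip{U(t)}{V_0}=\ip{U_0}{V(t)}+\int_0^t h(r)\,y(t-r)\,dr
\qquad\text{for all }V_0\in H .
\end{equation}
\end{definition}

This determines a unique $U\in\mathcal C([0,T];H)$, which is the classical
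solution when the data are smooth and compactly supported; see
Appendix~\ref{app}.

\section{A short description of the properties of the adjoint system}
\label{sec-adj}

\subsection{The change of unknowns}
Given a solution $V=(\sigma,v)$ of \eqref{adj}, define $w$ and $z$ at each time
by
\begin{equation}\label{wz}
w_{xx}=v-\sigma,\quad w(t,0)=w(t,1)=0,\qquad z=\sigma-w_x-w .
\end{equation}
Clearly $\norm{w(t)}_{H^2}+\norm{z(t)}\le C\norm{V(t)}$. If $V_0\in D(A^*)$,
then $w$ is $\mathcal C^1$ in time with values in $H^2\cap H^1_0$, and $z$ has
the same regularity as $\sigma$ in Lemma~\ref{lem-wp}. This justifies all the
computations below.

\begin{lemma}\label{lem-wz}
If $V_0\in D(A^*)$, then $w_t=v$ and
\begin{gather}
w_t-w_{xx}=\sigma=z+w_x+w,\qquad z_t-z_x=-z-w,\label{eq-wz}\\
z(t,1)=-w_x(t,1),\qquad z(t,0)=y(t)-w_x(t,0).\label{bc-wz}
\end{gather}
\end{lemma}

\begin{proof}
Subtracting the equations in \eqref{adj} gives
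$(w_t)_{xx}=(v-\sigma)_t=v_{xx}$. Both $w_t$ and $v$ vanish at $x=0,1$, so
$w_t=v$, and hence $w_t-w_{xx}=\sigma$. Next,
\[
z_t-z_x=v_x-(v_x-w_{xx})-(v-w_x)=w_x-\sigma=-z-w .
\]
The relations \eqref{bc-wz} follow from \eqref{wz} and $\sigma(t,1)=0$.
\end{proof}

\subsection{Compactness after one crossing time}

\begin{lemma}\label{lem-K}
The bounded operator $K:H\to H$ defined by $KV_0=(w(1,\cdot),z(1,\cdot))$ is
compact.
\end{lemma}

\begin{proof}
By density it suffices to consider $V_0\in D(A^*)$ with $\norm{V_0}\le1$. Then
$\norm{w(t)}_{H^2}\le C$ and $\norm{w_t(t)}=\norm{v(t)}\le1$. By the
interpolation inequality
$\norm{\cdot}_{\mathcal C^1}\le C\norm{\cdot}^{1/4}\norm{\cdot}_{H^2}^{3/4}$ and
the Arzel\`a--Ascoli theorem, these functions $w$ form a relatively compact
subset of $\mathcal X=\mathcal C([0,1];\mathcal C^1[0,1])$. Integrating the
equation of $z$ along the characteristic from $(x,1)$ to $(1,x)$, we get
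\[
z(1,x)=-e^{x-1}w_x(x,1)-\int_x^1e^{r-1}\,w(r,1+x-r)\,dr .
\]
So $KV_0$ is the image of $w$ under a fixed bounded operator from $\mathcal X$
to $H$.
\end{proof}

\subsection{The main estimate}

\begin{proposition}[Observability up to a compact term]\label{prop}
Let $\tau>0$ and $0<\delta\le\tau$. There is $C=C(\tau,\delta)$ such that, for
all $V_0\in H$,
\begin{equation}\label{key}
\norm{V(\delta)}\le C\Big(\norm{y}_{L^2(0,\tau+1)}+\norm{KV(\tau)}\Big).
\end{equation}
\end{proposition}

The proof, in Section~\ref{sec-carleman}, uses only Lemmas~\ref{lem-wp}
and~\ref{lem-wz} and integration by parts.

\section{Non-vanishing of the observation terms}\label{sec-obs}

The next lemma is the Fattorini--Hautus test. It is equivalent to
\cite[Lemma~4.1]{BCDK}. We keep from that proof the third-order equation and the
use of the relations between roots and coefficients, and we replace its
Paley--Wiener argument by a Wronskian.

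\begin{lemma}\label{lem-FH}
Every complex eigenfunction $(\xi,\eta)$ of $A^*$ satisfies $\xi(0)\neq0$.
\end{lemma}

\begin{proof}
Suppose that $\xi(0)=0$. The eigenvalue $\lambda$ is nonzero by
Lemma~\ref{lem-wp}. Subtracting the two eigenvalue equations gives
$\xi=\eta-\eta''/\lambda$. Hence $\eta\not\equiv0$, and
\begin{equation}\label{ode}
\eta'''-\lambda\eta''-2\lambda\eta'+\lambda^2\eta=0,
\end{equation}
with $\eta=\eta''=0$ at $x=0$ and at $x=1$. Extend $\eta$ to $\mathbb R$ as a
solution of \eqref{ode} and normalize it by $\eta'(0)=1$. Its Cauchy data at $0$
and $1$ are proportional, so $\eta(x+1)=\kappa\eta(x)$ with $\kappa=\eta'(1)$.
The functions $\eta,\eta',\eta''$ all satisfy this relation and \eqref{ode}.
Their Wronskian at $0$ is
\[
\det\begin{pmatrix}0&1&0\\1&0&2\lambda\\0&2\lambda&\lambda^2\end{pmatrix}
=-\lambda^2\ne0 .
\]
Thus the relation holds for every solution of \eqref{ode}. In particular
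$e^m=\kappa$ for each root $m$ of $P(m)=m^3-\lambda m^2-2\lambda m+\lambda^2$.

Put $\mu=\lambda/3$. The roots, counted with multiplicity, have sum $3\mu$. So
they are $\mu+it_j$, $j=1,2,3$, where the $t_j$ are real, $t_1+t_2+t_3=0$ and
$t_j-t_k\in2\pi\mathbb Z$. Comparing coefficients in
\[
P(\mu+X)=X^3-3\mu(\mu+2)X+\mu^2(3-2\mu)=\prod_{j}(X-it_j),
\]
we find
\[
3-3(\mu+1)^2=\tfrac12\sum_j t_j^2,\qquad \Re\big(\mu^2(3-2\mu)\big)=0 .
\]
If $\mu$ is real, the second relation gives $\mu=3/2$, which contradicts the
first. Otherwise the first relation gives $\mu=-1+i\omega$ with $\omega$ real,
and the second becomes $5-9\omega^2=0$. Then
\[
\sum_{j<k}(t_j-t_k)^2=3\sum_jt_j^2=18(1+\omega^2)=28 .
\]
This is impossible, since the left side is an integer multiple of $4\pi^2>28$.
\end{proof}

\section{Null-controllability using compactness and uniqueness}\label{sec-null}

The argument of this section is of a known type. The dimension count goes back
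to \cite{BLR,Rosier}, and Theorem~\ref{thm} could also be deduced from
Proposition~\ref{prop} and Lemmas~\ref{lem-K} and~\ref{lem-FH} by the abstract
results in \cite[Theorems~2.1 and~2.4]{Olive}. We give a direct proof.

\subsection{Unique continuation}

\begin{lemma}\label{lem-UC}
For every $\tau>0$, the space
$N_\tau=\{V(\tau):\ V_0\in H,\ y=0\text{ on }(0,\tau+1)\}$ equals $\{0\}$.
\end{lemma}

\begin{proof}
By \eqref{key} with $\delta=\tau$, the compact operator $K$ is bounded below on
$N_\tau$. Hence $N_\tau$ has finite dimension. For $0\le\varepsilon<\tau$ we
have
\begin{equation}\label{incl}
N_\tau\subset N_{\tau-\varepsilon},\qquad
N_\tau\subset S(\varepsilon)N_{\tau-\varepsilon}.
\end{equation}
The first inclusion follows by starting from $V(\varepsilon)$ instead of $V_0$,
and the second from $V(\tau)=S(\varepsilon)V(\tau-\varepsilon)$.

Fix $\tau_0>0$. On $[\tau_0/2,\tau_0]$ the spaces $N_\tau$ are nested and of
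bounded dimension. So they are equal to one space $N\supset N_{\tau_0}$ on some
subinterval of positive length. By \eqref{incl}, $N\subset S(\varepsilon)N$ for
all small $\varepsilon\geq 0$, and comparing dimensions gives
$S(\varepsilon)N=N$. Thus $S$ restricts to a continuous semigroup on the
finite-dimensional space $N$. It follows that $N\subset D(A^*)$ and
$A^*N\subset N$.

The observation of the solution starting from $(\xi,\eta)\in N$ is continuous
and vanishes on $(0,1)$, so $\xi(0)=0$. If $N\ne\{0\}$, then $N+iN$ contains an
eigenfunction of $A^*$, contrary to Lemma~\ref{lem-FH}. Hence
$N_{\tau_0}=\{0\}$.
\end{proof}

\subsection{Observability inequality and the null-controllability result}

\begin{proof}[\bf Proof of Theorem~\ref{thm}]
Let $\tau=T-1>0$. We claim that
\begin{equation}\label{obs}
\norm{V(T)}\le\norm{V(\tau)}\le C\norm{y}_{L^2(0,T)}\qquad\text{for all }V_0\in H.
\end{equation}
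The first inequality holds because $S(1)$ is a contraction. If the second fails,
there are solutions $V^n$ with $\norm{V^n(\tau)}=1$ whose observations tend to
$0$ in $L^2(0,T)$. By \eqref{key} with $\delta=\tau/2$, the sequence
$V^n(\tau/2)$ is bounded, and we may assume that it converges weakly to some
$X\in H$. Bounded operators are weakly continuous, so the observation of the
solution starting from $X$ vanishes on $(0,\tau/2+1)$. By Lemma~\ref{lem-UC},
\[
V^n(\tau)\rightharpoonup S(\tau/2)X\in N_{\tau/2}=\{0\}.
\]
Since $K$ is compact, $\norm{KV^n(\tau)}\to0$. Now \eqref{key} with
$\delta=\tau$ gives $\norm{V^n(\tau)}\to0$, a contradiction.

Let $U_0\in H$. By \eqref{obs}, the map
$y(T-\cdot)\mapsto-\ip{U_0}{V(T)}$ is a well-defined linear form on a subspace
of $L^2(0,T)$, of norm at most $C\norm{U_0}$. It is therefore represented by
some $h\in L^2(0,T)$ with $\norm{h}_{L^2(0,T)}\le C\norm{U_0}$. For this
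control, \eqref{transp} gives $\ip{U(T)}{V_0}=0$ for all $V_0\in H$. So
$U(T)=0$.
\end{proof}

\subsection{Approximate controllability}

\begin{proof}[\bf Proof of Corollary~\ref{cor}]
By linearity we may take $U_0=0$. If $V_0$ is orthogonal to all reachable
states, then $y=0$ on $(0,T)$ by \eqref{transp}. Lemma~\ref{lem-UC} gives
$V(T-1)=0$, and then \eqref{key} gives $V(\delta)=0$ for $0<\delta\le T-1$.
Letting $\delta\to0$, we obtain $V_0=0$.
\end{proof}

\section{Detailed proof of the main estimate}\label{sec-carleman}

\begin{proof}[\bf Proof of Proposition~\ref{prop}]
By density we may assume that $V_0\in D(A^*)$. Put $T=\tau+1$ and $R=10T$. For
$0<t\le T$ and $0\le x\le1$, define
\[
\theta=\frac Rt,\qquad \psi=\frac{(1+x)^2}{2}-5T,\qquad \phi=\theta\psi,
\qquad f=e^\phi w,\qquad g=e^\phi z .
\]
Then $\theta\ge10$, $\theta'=-\theta^2/R$ and $-5T\le\psi\le-3T$. Moreover,
\begin{equation}\label{weight}
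\phi_x=(1+x)\theta,\qquad\phi_{xx}=\theta,\qquad
\phi_t-\phi_x\ge3\theta-2\theta=\theta .
\end{equation}
The boundary term that will cancel is
\[
B=2\theta f_x(t,0)^2-4\theta f_x(t,1)^2 .
\]

\smallskip\noindent
{\bf Step 1.} {\em The heat equation.}
Let $q=\phi_t+\phi_x^2$. The equation $w_t-w_{xx}=\sigma$ becomes
\[
e^\phi\sigma=(-f_{xx}-qf)+Lf,\qquad\text{where}\quad
Lf=f_t+2\phi_xf_x+\theta f .
\]
Since $f$ vanishes at $x=0,1$, integration by parts in $x$ gives
\begin{align*}
-2\int_0^1f_{xx}\,Lf\,dx&=\frac d{dt}\norm{f_x}^2+4\theta\norm{f_x}^2+B,\\
-2\int_0^1qf\,Lf\,dx&=-\frac d{dt}\int_0^1qf^2\,dx
+\int_0^1(q_t+2\phi_xq_x)f^2\,dx .
\end{align*}
Here
\[
q_t+2\phi_xq_x=\phi_{tt}+4\phi_x\phi_{xt}+4\phi_x^2\phi_{xx}
=\theta^3\Big[\frac{2\psi}{R^2}+4(1+x)^2\Big(1-\frac1R\Big)\Big]\ge3\theta^3 .
\]
We expand $\|e^\phi\sigma\|^2$ and drop the term $\norm{f_{xx}+qf}^2$. This
yields
\begin{equation}\label{heat}
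\frac d{dt}\int_0^1(f_x^2-qf^2)\,dx+\norm{Lf}^2+4\theta\norm{f_x}^2
+3\theta^3\norm f^2+B\le\|e^\phi\sigma\|^2 .
\end{equation}

\smallskip\noindent
{\bf Step 2.} {\em The transport equation.}
By \eqref{eq-wz}, $g_t-g_x=(\phi_t-\phi_x-1)g-f$. Let $\beta=(1+3x)\theta$, so
that $\theta\le\beta\le4\theta$ and $\beta_t-\beta_x\ge-(\theta/R+3)\beta$.
Using \eqref{weight} and $2fg\le f^2+g^2$, we get
\[
(\partial_t-\partial_x)(\beta g^2)
\ge\Big(2\theta-\frac\theta R-6\Big)\beta g^2-\beta f^2
\ge\theta^2g^2-4\theta f^2 .
\]
Integration in $x$ gives
\[
-\frac d{dt}\int_0^1\beta g^2\,dx+\theta^2\norm g^2
+4\theta g(t,1)^2-\theta g(t,0)^2\le4\theta\norm f^2 .
\]
At $x=0,1$ we have $f_x=e^\phi w_x$. So \eqref{bc-wz} gives
\[
g(t,1)^2=f_x(t,1)^2,\qquad g(t,0)^2\le2f_x(t,0)^2+2e^{2\phi(t,0)}y^2 .
\]
Since $2\theta e^{2\phi}\le2\theta e^{-6\theta}\le1$, we conclude that
\begin{equation}\label{transport}
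-\frac d{dt}\int_0^1\beta g^2\,dx+\theta^2\norm g^2-B\le4\theta\norm f^2+y^2 .
\end{equation}

\smallskip\noindent
{\bf Step 3.} {\em Adding the two estimates.}
The identities $\sigma=z+w_x+w$ and $v=w_t$ read
\begin{equation}\label{back}
e^\phi\sigma=g+f_x+(1-\phi_x)f,\qquad
e^\phi v=Lf-2\phi_xf_x-(\theta+\phi_t)f .
\end{equation}
In particular
$\|e^\phi\sigma\|^2\le3\norm g^2+3\norm{f_x}^2+12\theta^2\norm f^2$. Add
\eqref{heat} and \eqref{transport}. The terms $\pm B$ cancel. As $\theta\ge10$,
each of $4\theta-3$, $\theta^2-3$ and $3\theta^3-12\theta^2-4\theta$ is at least
$1$. Therefore
\[
E'(t)+D(t)\le y(t)^2,
\]
where
\[
E=\int_0^1(f_x^2-qf^2-\beta g^2)\,dx,\qquad
D=\norm{Lf}^2+\norm{f_x}^2+\norm f^2+\norm g^2 .
\]
We have $E(t)\to0$ as $t\to0$, because $e^\phi\le e^{-3\theta}$, the
coefficients grow polynomially in $\theta$, and $\norm{w}_{H^1}+\norm z$ is
bounded. Also
\[
-E(T)\le C\big(\norm{w(T)}^2+\norm{z(T)}^2\big)=C\norm{KV(\tau)}^2 .
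\]
Hence
\[
\int_0^TD\,dt\le\norm y_{L^2(0,T)}^2+C\norm{KV(\tau)}^2 .
\]
Finally, for $\delta/2\le t\le\delta$, the function $e^{-\phi}$ and the
coefficients in \eqref{back} are bounded. Thus
$\norm{V(\delta)}^2\le\norm{V(t)}^2\le CD(t)$ for these $t$. Integrating over
$(\delta/2,\delta)$ proves \eqref{key}.
\end{proof}

\section{Further remarks and conclusion}\label{sec-rem}

The null-controllability of \eqref{main} thus rests on one weighted energy
inequality and one fact about a cubic polynomial. The threshold $T>1$ comes from
Lemma~\ref{lem-K}, where the characteristics must cross the interval.

\begin{itemize}
\item {\bf The auxiliary system.} For smooth compactly supported data, the
solution of \eqref{main} satisfies
$\frac d{dt}\norm U^2=h^2-\rho(t,1)^2-2\norm{u_x}^2$. So
$(U_0,h)\mapsto\rho(\cdot,1)$ extends to a bounded map from $H\times L^2(0,T)$
to $L^2(0,T)$. By passage to the limit, the trajectory of Theorem~\ref{thm} also
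solves, by transposition, the problem with boundary condition
$\rho(t,0)=\rho(t,1)+p(t)$, where $p=h-\rho(\cdot,1)\in L^2(0,T)$. This
recovers \cite[Theorem~1.5]{BCDK}.

\item {\bf Control on velocity.} The paper \cite{BCDK} also contains a partial
result for a different boundary value problem, with a control on the velocity
\cite[Theorem~1.8]{BCDK}. That problem is not treated here.
\end{itemize}

\appendix
\section{Proof of the well-posedness statements}\label{app}

\begin{proof}[\bf Proof of Lemma~\ref{lem-wp}]
For $\Phi=(\xi,\eta)\in D(A^*)$, integration by parts gives
\begin{equation}\label{diss}
2\ip{A^*\Phi}{\Phi}=-\xi(0)^2-2\norm{\eta'}^2 .
\end{equation}
For $(F,G)\in H$, the equation $A^*\Phi=(F,G)$ has exactly one solution, given
by
\[
\eta''=G-F,\quad\eta(0)=\eta(1)=0,\qquad\xi(x)=-\eta(x)-\int_x^1F(r)\,dr .
\]
So $A^*$ has a bounded inverse, its graph norm is equivalent to the
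$H^1\times H^2$ norm, and $\lambda-A^*$ is onto for small $\lambda>0$. By the
Lumer--Phillips theorem \cite[Chapter~1, Theorem~4.3]{Pazy}, a densely defined
dissipative operator with this last property generates a strongly continuous
semigroup of contractions. The stated regularity is the usual one for data in
the domain of the generator. Finally, \eqref{diss} gives
$\frac d{dt}\norm V^2\le-y^2$, and the bound on $y$ follows.
\end{proof}

We now justify Definition~\ref{def}. The right side of \eqref{transp} is a
bounded linear form in $V_0$. So it defines a unique $U(t)\in H$, and
$\norm{U(t)}\le\norm{U_0}+\norm h_{L^2(0,T)}$. The operator $A$ of \eqref{main}
with $h=0$ is obtained from $A^*$ by the reflection $x\mapsto1-x$, so it also
generates a semigroup. For smooth compactly supported $U_0$ and $h$, system
\eqref{main} therefore has the classical solution $U=(h,0)+W$, where
$W'=AW-(h',0)$ and $W(0)=U_0$. Integration by parts gives
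$\frac d{dr}\ip{U(r)}{V(t-r)}=h(r)y(t-r)$ for $V_0\in D(A^*)$, so this solution
satisfies \eqref{transp}. By density and the bound above, every solution by
transposition is a uniform limit of classical ones, and so belongs to
$\mathcal C([0,T];H)$.

\end{document}
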